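\documentclass[12pt]{iopart}

\usepackage{iopams}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\Cov{\mathrm{Cov}}
\def\Var{\mathrm{Var}}

\begin{document}
\title{Sharp limits on the violation of the scaling law in stationary bursty time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For independent interevent times with exponent $1<\beta<3$, the autocorrelation function of a bursty time series decays with exponent $\alpha=|\beta-2|$. We determine how far dependence can change this law in the regime of slow decay, $\alpha<1$. The interevent times may be any stationary sequence of positive integers. The exponents are read from the tail of their distribution and from the summed autocorrelation function. If the strong mixing coefficients decay at least as fast as $n^{-r}$, then
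$r\min\{1,|\beta-2|/(r+\beta-1)\}\leq\alpha\leq|\beta-2|$.
For $\beta>1$, $\beta\neq2$, every $\alpha\in(0,1)$ in this interval occurs. For ergodic sequences with $1<\beta<2$ we also give the sharp bound in terms of bursty trains. If the train sizes, divided by their mean, obey a power-law bound with exponent $b>2$ uniformly in the time resolution, then $\alpha\geq(2-\beta)\min\{1,b-2\}$. The Metropolis model of Vajna, T\'oth and Kert\'esz has $\alpha=|\beta-2|/3$ for $1<\beta<5$. Increasing functions of a stationary Gaussian sequence with correlations tending to zero never violate the law when $1<\beta<2$.
\end{abstract}

\maketitle

\section{Introduction}
Records of e-mails, phone calls, neuron spikes and earthquakes consist of dense clusters of events and long silences \cite{Barabasi,Karsai}. Two exponents are commonly fitted to them: $\beta$ for the interevent time distribution and $\alpha$ for the autocorrelation function. For independent interevent times these satisfy $\alpha+\beta=2$ if $1<\beta<2$, and $\beta-\alpha=2$ if $2<\beta<3$ \cite{Lowen,Rybski,VTK}. We call $\alpha=|\beta-2|$ the scaling law. It shows that slow decay of the autocorrelation function is not by itself evidence of memory.

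Vajna, T\'oth and Kert\'esz \cite{VTK} proposed to look for memory in the violation of this law. They observed a violation in simulations of a Metropolis chain. They suggested that the autocorrelation function of the time series could measure long-range dependence among interevent times, which often have no second moment. This raises the question of what a measured pair $(\alpha,\beta)$ implies about the dependence.

Later work has addressed the question for particular models. Jo \cite{Jo17} generated sequences in which the sizes of bursty trains have a power-law distribution, and found numerically that $\alpha+\beta=2$ fails when the train exponent is below $3$ (see also \cite{JoHiraoka}). Weak correlation between consecutive interevent times was treated perturbatively in \cite{Jo19}. Jo, Birhanu and Masuda \cite{JBM} calculated $\alpha$ for a series of alternating runs and gaps. For general stationary processes with finite mean, Daley, Rolski and Vesilo \cite{DRV} proved an inequality for the Hurst index which corresponds to $\alpha\leq\beta-2$. We know of no general bound on $\alpha$ in the direction in which violations are observed.

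In this paper we find that bound and show that it is optimal. For any stationary sequence of integer interevent times whose strong mixing coefficients decay at least as fast as $n^{-r}$, an exponent $\alpha<1$ satisfies
\begin{equation}\label{eq:main}
r\min\left\{1,\frac{|\beta-2|}{r+\beta-1}\right\}\leq\alpha\leq|\beta-2| \,.
\end{equation}
For $\beta>1$, $\beta\neq2$, there is no other restriction on $\alpha\in(0,1)$. It follows that a violation forces non-summable mixing coefficients if $\alpha<|\beta-2|/\beta$, and does not force them if $\alpha>|\beta-2|/\beta$.

Section \ref{sec:model} fixes the definitions. In section \ref{sec:bounds} we prove \eref{eq:main} and a second bound, in terms of bursty trains, in which the threshold $3$ of \cite{Jo17} appears. Section \ref{sec:sharp} shows that both bounds are sharp. Section \ref{sec:examples} treats the Metropolis model and Gaussian dependence. Two technical estimates are proved in the appendix.

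\section{The model}\label{sec:model}
Let $(\tau_i)_{i\in\mathbb{Z}}$ be a strictly stationary sequence of positive integers, and let $\tau$ denote a generic term. Put $S_0=0$, $S_n=\tau_1+\dots+\tau_n$ and $T=\{S_n:n\geq0\}$. The density of events is $\rho=1/\EE\tau$, which is zero if the mean is infinite. As in \cite{VTK}, the autocorrelation function is
\begin{equation}
\cA(t)=\frac{\PP(t\in T)-\rho}{1-\rho} \,.
\end{equation}

We say that the interevent times have \emph{exponent} $\beta\geq1$ if
\begin{equation}
\PP(\tau>x)=x^{-\theta+o(1)},\qquad \theta=\beta-1 \,.
\end{equation}
A general sequence may have periodicities, so we measure the decay of $\cA$ through
\begin{equation}
F(t)=\sum_{|s|<t}\left(1-\frac{|s|}{t}\right)\cA(|s|) \,.
\end{equation}
The autocorrelation function has \emph{exponent} $\alpha<1$ if $F(t)=t^{1-\alpha+o(1)}$. This holds whenever $\cA(t)=t^{-\alpha+o(1)}$ with $\alpha<1$, so our bounds also apply to pointwise power laws.

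Dependence is measured by the strong mixing coefficients \cite{Rosenblatt}
\begin{equation}
a(n)=\sup|\PP(B\cap B')-\PP(B)\PP(B')| \,,
\end{equation}
where $B$ is determined by $(\tau_i)_{i\leq0}$ and $B'$ by $(\tau_i)_{i\geq n}$. We set $a(0)=1$. These coefficients require no moments. The sequence \emph{mixes at rate} $r\in(0,\infty]$ if $a(n)=O(n^{-r'})$ for every $r'<r$. We denote the left side of \eref{eq:main} by $\alpha_-(\beta,r)$ and extend it continuously by $\alpha_-(\beta,\infty)=|\beta-2|$.

Let $Y$ and $Z$ be bounded nonnegative functions of $(\tau_i)_{i\leq0}$ and $(\tau_i)_{i\geq n}$, respectively. Writing each as an integral of indicators gives the standard bound
\begin{equation}\label{eq:cov}
|\Cov(Y,Z)|\leq\int_0^\infty\!\!\int_0^\infty\min\{a(n),\PP(Y>y),\PP(Z>z)\}\,dy\,dz \,.
\end{equation}

Throughout, $c$ and $C$ are positive constants which may depend on the process and on fixed parameters. We write $f\asymp g$ if $cg\leq f\leq Cg$ for large arguments.

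\section{Autocorrelation function}\label{sec:bounds}
We bound $F$ from both sides. For $\beta=2$ the upper bound we need is just $F(t)\leq t$, so this case is left out of the upper estimates.

\subsection{Interevent times with infinite mean}
Here $\theta\leq1$ and $\cA(t)=\PP(t\in T)$. The expected number of events in $[0,t]$ is
\begin{equation}
U(t)=\sum_{s=0}^t\cA(s)=\sum_{n=0}^{t}\PP(S_n\leq t) \,.
\end{equation}
The function $F$ is increasing, $F(t)\leq2U(t)$ and $U(t)\leq F(2t)$. It is therefore enough to estimate $U$.

The lower bound is the half of Erickson's inequality \cite{Erickson} that does not need independence. If $S_n>t$, then $\sum_{i\leq n}\min(\tau_i,t)\geq t$. Hence $\PP(S_n>t)\leq n\,\EE\min(\tau,t)/t$, and summation over $n$ gives
\begin{equation}\label{eq:low1}
U(t)\geq\frac{t}{2\,\EE\min(\tau,t)}\geq t^{\theta-o(1)} \,.
\end{equation}

For the upper bound, fix an integer $1\leq L\leq t$ and put $x=t/L$. Among the first $n$ indices choose $k=\lfloor n/2L\rfloor$ blocks of length $L$, with $L$ unused indices after each. For the $j$th block let
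\begin{equation*}
Y_j=\exp\Big(-\frac1t\sum_{i\in\text{block }j}\min(\tau_i,x)\Big) \,.
\end{equation*}
The sum is at most $t$, and $e^{-z}\leq1-z/2$ on $[0,1]$. Thus $\EE Y_j\leq1-\delta$ with $\delta=\PP(\tau>x)/2$, whatever the dependence inside the block. By \eref{eq:cov},
\begin{equation*}
\EE[Y_1\cdots Y_j]\leq(1-\delta)\,\EE[Y_1\cdots Y_{j-1}]+a(L) \,.
\end{equation*}
On the event $S_n\leq t$ the product of all the $Y_j$ is at least $1/e$. Iteration yields
\begin{equation}\label{eq:small}
\PP(S_n\leq t)\leq e(1-\delta)^k+e\,a(L)/\delta \,.
\end{equation}

We now choose $L$ separately for each $n$. Suppose that $\theta<1$ and that the sequence mixes at rate $r$. Since $\alpha_-$ is continuous, we may increase $\theta$ slightly and replace $r$ by a smaller finite value, and assume
\begin{equation*}
\PP(\tau>x)\geq cx^{-\theta}\quad(x\geq1),\qquad a(L)\leq CL^{-r},\qquad 0<\theta<1 \,.
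\end{equation*}
Fix a small $\varepsilon>0$. For $t^{\theta+\varepsilon}\leq n\leq t$ take $L=\lfloor(nt^{-\theta-\varepsilon})^{1/(1-\theta)}\rfloor$. Then $\delta n/L\geq ct^\varepsilon$ and $a(L)/\delta\leq Ct^\theta L^{-\theta-r}$, so \eref{eq:small} becomes
\begin{gather*}
\PP(S_n\leq t)\leq Ce^{-ct^\varepsilon}+C(n_0/n)^\kappa \,,\\
\kappa=\frac{\theta+r}{1-\theta},\qquad n_0=t^{\theta+\varepsilon+\theta/\kappa}=t^{1-r/\kappa+\varepsilon} \,.
\end{gather*}
We use this for $n>n_0$, and the bound $1$ for $n\leq n_0$. As $n(n_0/n)^\kappa$ is monotone in $n$,
\begin{equation}\label{eq:up1}
U(t)\leq C\log t\,\max\{t^{1-r/\kappa+\varepsilon},\,t^{1-r+\varepsilon\kappa}\} \,.
\end{equation}
Since $\min\{r,r/\kappa\}=\alpha_-(\beta,r)$, this proves $F(t)\leq t^{1-\alpha_-+o(1)}$.

\subsection{Interevent times with finite mean}
Let $\mu=\EE\tau<\infty$. We use the usual stationary version of the time series \cite{Kac}: weight the law of the sequence by $\rho\tau_1$, and move the origin to a uniform point of $\{0,\dots,\tau_1-1\}$. Denote the resulting law by $\PP_*$. Under it the event indicators form a stationary series with mean $\rho$ and autocorrelation function $\cA$. If $N_t$ is the number of events in $(0,t]$, then
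\begin{equation}\label{eq:var}
\Var_*N_t=t\rho(1-\rho)F(t) \,.
\end{equation}

We have $\PP_*(N_t=0)=\rho\,\EE(\tau-t)_+\geq\rho t\,\PP(\tau>2t)$. On this event $N_t$ differs from its mean by $\rho t$. Hence
\begin{equation}\label{eq:low2}
F(t)\geq ct^2\,\PP(\tau>2t)=t^{2-\theta-o(1)} \,,
\end{equation}
which is the inequality of \cite{DRV}.

For the upper bound we pass from time to the index of the events. Stationarity of $(\tau_i)$ lets us average over the first $t$ gaps:
\begin{equation*}
\Var_*N_t=\frac{\rho}{t}\,\EE\sum_{j=0}^{S_t-1}\big(|T\cap(j,j+t]|-\rho t\big)^2 \,.
\end{equation*}
Put $M=\max_{n\leq2t}|S_n-n\mu|$. For $j$ in the sum, choose $i$ with $S_i\leq j<S_{i+1}$ and let $k=|T\cap(j,j+t]|\leq t$. Then $S_{i+k}\leq j+t<S_{i+k+1}$ and $i+k+1\leq2t$. Both $|j-i\mu|$ and $|j+t-(i+k)\mu|$ are thus at most $M+\mu$, so $|k-\rho t|\leq\min\{t,2M+2\}$. Also $S_t\leq\mu t+M$. Considering $M\leq t$ and $M>t$ separately, we obtain
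\begin{equation}\label{eq:varM}
\Var_*N_t\leq C\big(1+\EE\min\{M^2,tM\}\big) \,.
\end{equation}

In \ref{app:sums} we show that $\EE\min\{M^2,tM\}\leq CBt\log^2t$ for all $t\geq2$, $x\geq1$ and integers $L\geq1$, where
\begin{equation}\label{eq:B}
B=t\,\EE(\tau-x)_++tx\,a(L)+\sum_{k=0}^{L-1}\int_0^xy\min\{a(k),\PP(\tau>y)\}\,dy \,.
\end{equation}
Since $B\geq1/2$, it follows that $F(t)\leq CB\log^2t$.

Suppose that $\theta>1$ and that the sequence mixes at rate $r$. After decreasing $\theta$ and $r$ we may assume that $\PP(\tau>y)\leq Cy^{-\theta}$ and $a(k)\leq Ck^{-r}$, with $\theta\neq2$ and $r<\infty$. Take $x=t^{r/(r+\theta)}$ and $L=\lceil t/x\rceil\asymp x^{\theta/r}$. The first two terms of $B$ are $O(tx^{1-\theta})$.

If $\theta<2$, each integral in \eref{eq:B} is $O(x^{2-\theta})$, and their sum is again $O(tx^{1-\theta})$. If $\theta>2$, the $k$th integral is $O((k+1)^{-r(1-2/\theta)})$. Their sum is then at most $C\log t\,\max\{1,L^{1-r+2r/\theta}\}$, and $L^{1-r+2r/\theta}\asymp tx^{1-\theta}$. As $tx^{1-\theta}=t^{1-\alpha_-}$, in both cases
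\begin{equation}\label{eq:up2}
F(t)\leq C\log^3t\,\max\{1,t^{1-\alpha_-}\} \,.
\end{equation}

Equations \eref{eq:low1}, \eref{eq:up1}, \eref{eq:low2} and \eref{eq:up2} together prove our first result.

\begin{theorem}\label{thm:bounds}
Every stationary sequence of positive integer interevent times with exponent $\beta\geq1$ satisfies $F(t)\geq t^{1-|\beta-2|-o(1)}$. If it mixes at rate $r$, then also
\begin{equation*}
F(t)\leq t^{\max\{0,\,1-\alpha_-(\beta,r)\}+o(1)} \,.
\end{equation*}
In particular, an autocorrelation exponent $\alpha<1$ satisfies \eref{eq:main}. If $1<\beta<3$ and $r=\infty$, the exponent exists and equals $|\beta-2|$.
\end{theorem}

For $0<\alpha<\min\{1,|\beta-2|\}$ the left inequality of \eref{eq:main} can be solved for $r$. It is equivalent to
\begin{equation}\label{eq:rstar}
r\leq r_*(\alpha,\beta)=\max\left\{\alpha,\ \frac{\alpha(\beta-1)}{|\beta-2|-\alpha}\right\} \,.
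\end{equation}
For $\beta>2$ the second term is always the larger one.

\subsection{Bursty trains}
A bursty train at resolution $x$ is a maximal run of events separated by gaps of at most $x$ \cite{Karsai}. Let $R_x=\min\{i\geq1:\tau_i>x\}$ and $p_x=\PP(\tau>x)$. The train size $E_x$ has the law of $R_x$ conditioned on $\tau_0>x$. By stationarity,
\begin{equation*}
\PP(R_x=n)=\PP(\tau_1,\dots,\tau_{n-1}\leq x)-\PP(\tau_0,\dots,\tau_{n-1}\leq x)=p_x\PP(E_x\geq n) \,.
\end{equation*}
For an ergodic sequence $R_x$ is finite. Then $\EE E_x=1/p_x$, and for $0<q\leq1$
\begin{equation}\label{eq:RE}
\tfrac12\,p_x\EE E_x^{1+q}\leq\EE R_x^q\leq p_x\EE E_x^{1+q} \,.
\end{equation}

The mean train size grows with $x$. We therefore express a train size distribution decaying at least as fast as $E^{-b}$ at all resolutions by the condition
\begin{equation}\label{eq:train}
\PP(E_x>y\,\EE E_x)\leq Cy^{1-b}\qquad\text{for all }x,y\geq1 \,.
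\end{equation}
Let $0<q\leq1$ and $q<b-2$. Then \eref{eq:RE} and \eref{eq:train} give $\EE R_t^q\leq Cp_t^{-q}$. The number of events in $[0,t]$ is at most $\min\{R_t,t+1\}\leq R_t^q(t+1)^{1-q}$. Hence $U(t)\leq t^{1-q(1-\theta)+o(1)}$. Letting $q$ tend to $\min\{1,b-2\}$ and using \eref{eq:low1}, we get the second bound.

\begin{theorem}\label{thm:trains}
Let a stationary ergodic sequence have exponent $1<\beta<2$ and satisfy \eref{eq:train} with $b>2$. If it has an autocorrelation exponent $\alpha$, then
\begin{equation*}
(2-\beta)\min\{1,b-2\}\leq\alpha\leq2-\beta \,.
\end{equation*}
If $b\geq3$, the exponent exists and $\alpha+\beta=2$.
\end{theorem}

\section{Models attaining the bounds}\label{sec:sharp}
We build time series from independent, identically distributed cycles, a familiar source of examples in the theory of mixing \cite{Davydov,DMR}. A cycle has an integer duration $D\geq1$ and a set of events $\Pi\subset\{0,\dots,D-1\}$ containing $0$. It contributes $K=|\Pi|$ gaps. We assume that $\ell=\EE K<\infty$ and $\PP(K=1)>0$. The gaps form a stationary sequence if the cycle at the origin is drawn with weight $K/\ell$ and the origin is a uniformly chosen event of it. Then $\rho=\ell/\EE D$. In \ref{app:mix} we check that
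\begin{equation}\label{eq:mix}
\PP(K>n)=O(n^{-1-r})\quad\Longrightarrow\quad\text{the sequence mixes at rate }r \,.
\end{equation}

Let $u(t)$ be the probability that a cycle starts at time $t$, given that one starts at time $0$. We use the known pointwise form of the scaling law. If $\PP(D=1)>0$ and $\PP(D=n)\sim Cn^{-1-\gamma}$ with $0<\gamma<2$, $\gamma\neq1$, then
\begin{equation}\label{eq:renewal}
u(t)-1/\EE D\sim C_0t^{-|\gamma-1|},\qquad C_0>0 \,.
\end{equation}
See \cite{Doney} for $\gamma<1$ and \cite{Rogozin,Gouezel} for $\gamma>1$.

Put $h(s)=\PP(s\in\Pi)$ and $\tilde h(s)=\PP(D-s\in\Pi)$. Both have sum $\ell$. An event at time $t$ belongs either to the cycle at the origin or to a later one, so
\begin{equation*}
\PP(t\in T)=w(t)+\ell^{-1}(\tilde h*h*u)(t),\qquad w(t)=\ell^{-1}\EE|\Pi\cap(\Pi-t)| \,.
\end{equation*}
Suppose that $h(s)$ and $\tilde h(s)$ are $O(s^{-1-\eta})$ with $\eta>0$. The same then holds for $g=\tilde h*h$, whose sum is $\ell^2$. The constant part $1/\EE D$ of $u$ contributes $\rho+O(\rho t^{-\eta})$. The rest is $\ell^{-1}\sum_{s\leq t}g(s)\,(u(t-s)-1/\EE D)$. Dominated convergence applies to the terms $s\leq t/2$, and the other terms add up to $O(t^{-\eta-|\gamma-1|})$. Therefore
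\begin{equation}\label{eq:cycle}
\PP(t\in T)-\rho=w(t)+(\ell C_0+o(1))\,t^{-|\gamma-1|}+O(\rho t^{-\eta}) \,.
\end{equation}

In the next two models we fix $\beta>1$ and $0<\alpha<\min\{1,|\beta-2|\}$.

\subsection{A model with long lulls}
Put $\nu=\alpha/|\theta-1|\in(0,1)$ and $\gamma=1+\nu(\theta-1)$, so that $|\gamma-1|=\alpha$. Let $\PP(D=n)\propto n^{-1-\gamma}$. Given $D$, include each of $1,\dots,D-1$ in $\Pi$ independently with probability $\lambda=D^{-\nu}$. A long cycle is thus a run of many long gaps.

Given $D>x$, the expected number of gaps of length $x$ in the cycle is
\begin{equation*}
(1-\lambda)^{x-1}\big[2\lambda+(D-1-x)\lambda^2\big] \,.
\end{equation*}
This is at most $3D\lambda^2e^{-\lambda(x-1)}$. It is at least $D\lambda^2/8$ if $x\geq2$ and $D\geq(2x)^{1/\nu}$. Cycles with $D=x$ contribute less than any power of $x$. Since $\gamma+2\nu=1+\nu\beta$, averaging over $D$ gives $\PP(\tau=x)\asymp x^{-\beta}$.

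For $s\geq1$ we have $h(s)=\EE[\lambda;D>s]$ and $\tilde h(s)=h(s)+\PP(D=s)$. Both are $O(s^{-1-\nu\theta})$, and $\nu\theta>\alpha$ when $\rho>0$. Moreover,
\begin{equation*}
\ell\,w(t)\leq\EE[\lambda+D\lambda^2;D>t]=O(t^{-\nu\beta})=o(t^{-\alpha}) \,.
\end{equation*}
Equation \eref{eq:cycle} now shows that $\cA(t)\sim Ct^{-\alpha}$.

Given $D$, the variable $K-1$ is binomial with mean at most $D^{1-\nu}$. The Chernoff bound gives
\begin{equation*}
\PP(K>n)\leq\PP(D^{1-\nu}>n/6)+2^{-n}=O(n^{-\gamma/(1-\nu)}) \,.
\end{equation*}
By \eref{eq:mix} the model mixes at rate $\gamma/(1-\nu)-1=\nu\theta/(1-\nu)$. This is the second term of \eref{eq:rstar}.

\subsection{A model with long trains}
Now let $1<\beta<2$. We mix long gaps with long runs of events, as in \cite{JBM}, but we cut holes of all sizes into the runs. With probability $1/2$ a cycle is \emph{bare}: $\Pi=\{0\}$ and $\PP(D=n)\propto n^{-\beta}$. Otherwise it is \emph{dense}, with $\PP(D=n)\propto n^{-2-\alpha}$. In a dense cycle we start from $\{0,\dots,D-1\}$. For each $j\geq1$ we delete the integers whose remainder modulo $m_j=16j^22^j$ is at least $m_j-2^j$. The deleted fraction is at most $\sum_j1/(16j^2)<1/8$.

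A dense cycle has at most $D/x$ gaps longer than $x$, and none if $D\leq x$. Dense cycles therefore contribute $O(x^{-1-\alpha})$ to $\PP(\tau>x)$, and the bare ones give $\PP(\tau>x)\asymp x^{-\theta}$.

Here $\gamma=\theta$ and $\rho=0$. For $s\geq1$, both $h(s)$ and $\tilde h(s)$ are at most $\PP(\text{dense},D\geq s)+\PP(D=s)$, so \eref{eq:cycle} applies with $\eta=\min\{\alpha,\theta\}$. The number of pairs of events at distance $t$ in a dense cycle is at most $D$. It is zero if $D\leq t$, and at least $D-t-2D/8\geq D/4$ if $D\geq2t$. Hence $w(t)\asymp t^{-\alpha}$. Since $\alpha<1-\theta$, we get $\cA(t)\asymp t^{-\alpha}$. Also $\PP(K>n)=O(n^{-1-\alpha})$, so the model mixes at rate $\alpha$. This is the first term of \eref{eq:rstar}.

It remains to estimate the trains. Let $q=b-2\in(0,1)$ and suppose that $\alpha>q(1-\theta)$. For $x\geq1$ take the least $j\geq1$ with $2^j\geq x$, and put $X=2m_j=O(x\log^2(2x))$. Any $X$ consecutive gaps of a dense cycle span a complete hole of size $2^j$, so one of them exceeds $x$. Consequently
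\begin{equation*}
R_x\leq\min\{K_0,X\}+K' \,,
\end{equation*}
where $K_0$ counts the gaps of the cycle at the origin, and $K'$ counts those of the following cycles up to and including the first bare cycle with $D>x$. Wald's identity gives $\EE K'\leq Cx^\theta$, and $\PP(K_0>n)=O(n^{-\alpha})$. By concavity,
\begin{equation*}
\EE R_x^q\leq C\log X\,\max\{1,X^{q-\alpha}\}+Cx^{q\theta}\leq Cx^{q\theta} \,,
\end{equation*}
because $q-\alpha<q\theta$. By \eref{eq:RE}, $\EE E_x^{1+q}\leq C(\EE E_x)^{1+q}$. Markov's inequality now gives \eref{eq:train}.

Thus one of the two models mixes at rate $r_*(\alpha,\beta)$. The endpoint $\alpha=|\beta-2|<1$ is supplied by independent interevent times, through \eref{eq:renewal}. We have proved that both bounds are sharp.

\begin{theorem}\label{thm:sharp}
Let $\beta>1$, $\beta\neq2$ and $0<\alpha<1$.

(a) If $r\in(0,\infty]$ and \eref{eq:main} holds, there is a stationary sequence mixing at rate $r$ with $\PP(\tau>x)\asymp x^{1-\beta}$ and $\cA(t)\asymp t^{-\alpha}$.

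(b) If $\beta<2$, $2<b<3$ and $(2-\beta)(b-2)<\alpha<2-\beta$, there is a stationary strongly mixing, hence ergodic, sequence with these two power laws which satisfies \eref{eq:train}.
\end{theorem}

\section{Models with slowly decaying dependence}\label{sec:examples}
We now consider two standard ways of generating dependent interevent times with a prescribed distribution.

\subsection{The Metropolis model}
Let $\pi(y)\propto y^{-\beta}$ for $y\geq1$, where $\beta>1$, and fix an integer $J\geq1$. From the value $y$ we propose $z$ uniformly in $\{y-J,\dots,y+J\}$. We accept it with probability $\min\{1,\pi(z)/\pi(y)\}$, where $\pi(z)=0$ for $z<1$. The interevent times form the stationary chain with this transition matrix $P$. This is the model simulated in \cite{VTK}.

We first find a mixing rate, using a Lyapunov function from \cite{AIM}. For large $y$ the step has second moment $v+O(1/y)$ and mean $-\beta v/(2y)+O(y^{-2})$, where $v=J(J+1)/3$. Let $1<s<(1+\beta)/2$ and $V_n=\tau_n^2+\delta n$. Taylor expansion and $\tau_n^2\leq V_n$ give
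\begin{equation*}
\EE[V_{n+1}^s-V_n^s\mid\tau_n=y]\leq sV_n^{s-1}\big[v(2s-1-\beta)+\delta+O(1/y)\big] \,,
\end{equation*}
uniformly in $n\geq0$. For small $\delta>0$, the process $V_n^s$ is therefore a supermartingale until the chain enters a fixed finite set $\{1,\dots,y_0\}$. By optional stopping, the entrance time has a finite $s$th moment from every starting point.

The number of returns to this set before a visit to $1$ has a geometric tail. By Minkowski's inequality the return time to $1$ also has a finite $s$th moment. The excursions from $1$ are independent cycles, so \eref{eq:mix} shows that the chain mixes at rate $r=\theta/2$. Note that
\begin{equation}\label{eq:metrocurve}
\alpha_-(\beta,\theta/2)=\min\{\theta/2,\ |\theta-1|/3\} \,.
\end{equation}

\subsubsection*{Finite mean ($2<\beta<5$)}
Theorem \ref{thm:bounds} gives $F(t)\leq t^{1-(\theta-1)/3+o(1)}$. For the converse put $x=\Lambda t^{1/3}$ and $n=\lceil t/x\rceil+2\sim x^2/\Lambda^3$. Above $x$ the chain has bounded steps and drift at least $-C/x$. Fix $\Lambda$ large. By Kolmogorov's maximal inequality, for large $t$ a chain started at $\tau_1\geq2x$ stays above $x$ for $n$ steps with probability at least $1/2$. On this event $N_t\leq n=o(t)$. Hence
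\begin{equation*}
\PP_*(N_t\leq\rho t/2)\geq\tfrac{\rho}{2}\,\EE[\tau;\tau\geq2x]\geq cx^{1-\theta} \,,
\end{equation*}
and \eref{eq:var} gives $F(t)\geq ct^{1-(\theta-1)/3}$.

\subsubsection*{Infinite mean ($1<\beta<2$)}
Let $\Phi(t)=\sum_{n\geq1}\EE e^{-S_n/t}$, and let $W$ be multiplication by $e^{-y/t}$ on $L^2(\pi)$. Summing a geometric series gives $\Phi(t)=\langle1,(W^{-1}-P)^{-1}1\rangle$. By reversibility $W^{-1}-P$ is self-adjoint and strictly positive, so
\begin{gather*}
\Phi(t)=\sup_f\frac{\big(\sum_y\pi(y)f(y)\big)^2}{Q(f)} \,,\\
Q(f)=\sum_y\pi(y)(e^{y/t}-1)f(y)^2+\frac12\sum_{y,z}\pi(y)P(y,z)(f(y)-f(z))^2 \,.
\end{gather*}
The supremum is over nonzero $f$ of finite support. Put $x=\lceil t^{1/3}\rceil$. If $f$ equals $1$ up to $x$ and then falls linearly to $0$ at $2x$, both terms of $Q(f)$ are $O(x^{-2-\theta})$. Hence $\Phi(t)\geq cx^{2+\theta}$.

For the upper bound let $Q(f)=1$. Then
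\begin{equation*}
\sum_y\pi(y)yf(y)^2\leq t,\qquad\sum_y\pi(y)(f(y+1)-f(y))^2\leq C \,.
\end{equation*}
By the first inequality, some $z\in(x,2x]$ has $f(z)^2\leq Cx^{2+\theta}$. By the second and the Cauchy--Schwarz inequality, every $y\leq x$ has
\begin{equation*}
(f(y)-f(z))^2\leq C\sum_{k\leq2x}1/\pi(k)\leq Cx^{2+\theta} \,.
\end{equation*}
So $f(y)^2\leq Cx^{2+\theta}$ for $y\leq x$. The remaining values satisfy
\begin{equation*}
\Big(\sum_{y>x}\pi(y)f(y)\Big)^2\leq t\sum_{y>x}\pi(y)/y\leq Cx^{2-\theta} \,.
\end{equation*}
Thus $\Phi(t)\asymp t^{(2+\theta)/3}$. Finally, $U(t)\leq1+e\Phi(t)$ and $\Phi(t)\leq U(\Lambda t)+e^{-\Lambda/2}\Phi(2t)$. Taking a large fixed integer $\Lambda$ gives $U(t)\asymp t^{(2+\theta)/3}$.

The case $\beta=2$ is contained in theorem \ref{thm:bounds}. Comparing with \eref{eq:metrocurve}, we arrive at the following result.

\begin{theorem}\label{thm:metro}
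For every $J\geq1$ and $1<\beta<5$, the Metropolis model has $F(t)=t^{1-\alpha+o(1)}$ with $\alpha=|\beta-2|/3$, and it mixes at rate $(\beta-1)/2$. For $7/5\leq\beta<5$ it attains the lower bound in \eref{eq:main}.
\end{theorem}

For the value $\beta=1.5$ simulated in \cite{VTK} the exponent is $1/6$, whereas the scaling law gives $1/2$.

\subsection{A model with Gaussian dependence}
Let $(G_i)$ be a stationary sequence of jointly Gaussian standard variables with $\EE G_0G_n\to0$. Put $\tau_i=f(G_i)$, where $f$ is nondecreasing with positive integer values, and suppose that $1<\beta<2$. Up to a null set, $\{\tau_i\leq t\}=\{G_i\leq z\}$, where $z=\sqrt{(2\theta+o(1))\log t}$. For $\varepsilon>0$ and $n=\lceil t^{\theta+\varepsilon}\rceil$,
\begin{equation}\label{eq:gauss}
U(t)\leq n+t\,\PP(G_1,\dots,G_n\leq z) \,.
\end{equation}

Choose $\omega>0$, and then $\delta>0$, so small that
\begin{equation*}
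\theta(1+\omega)^2/(1-\delta)<\theta+\varepsilon,\qquad\theta\omega^2/\delta>1 \,.
\end{equation*}
Take $L$ such that all correlations at lags $L$ and above are at most $\delta$. We compare $G_L,G_{2L},\dots$ with the variables $\sqrt\delta Z_0+\sqrt{1-\delta}Z_k$, where the $Z_k$ are independent standard Gaussians. Slepian's inequality \cite{Slepian} states that raising correlations raises the probability that all variables lie below $z$. The probability in \eref{eq:gauss} is therefore at most
\begin{equation*}
\PP\big(\sqrt\delta Z_0\leq-\omega z\big)+\PP\big(\sqrt{1-\delta}Z_1\leq(1+\omega)z\big)^{\lfloor n/L\rfloor} \,.
\end{equation*}
By the choice of $\omega$ and $\delta$, the first term is $o(1/t)$ and the second is at most $\exp(-t^c)$ for large $t$. Hence $U(t)=O(t^{\theta+\varepsilon})$, which matches \eref{eq:low1}.

\begin{theorem}\label{thm:gauss}
Let the interevent times have exponent $1<\beta<2$ and be a nondecreasing function of a stationary Gaussian sequence whose correlations tend to zero, however slowly. Then $F(t)=t^{\beta-1+o(1)}$, that is, $\alpha+\beta=2$.
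\end{theorem}

A related insensitivity of the limit law of $S_n$ to Gaussian long memory was found by Sly and Heyde \cite{SlyHeyde}.

\section{Conclusion}
For stationary interevent times and $\alpha<1$, dependence can move the autocorrelation exponent only downwards from $|\beta-2|$. A violation with $\alpha>0$ shows that the sequence does not mix at any rate above $r_*(\alpha,\beta)$. By theorem \ref{thm:sharp}, for $\beta>1$ no better bound on the rate follows from the two exponents.

This makes the criterion of \cite{VTK} quantitative. Summable mixing coefficients are $O(1/n)$, being monotone, and so they imply $\alpha\geq|\beta-2|/\beta$. A smaller exponent proves long-range dependence in this sense. An exponent $\alpha<1$ strictly between $|\beta-2|/\beta$ and $|\beta-2|$ violates the law but is compatible with summable coefficients. The e-mail exponents $\alpha=0.75$ and $\beta\approx1$ quoted in \cite{VTK} belong to the first case, provided they are the asymptotic exponents of a stationary sequence. Agreement with the law does not exclude long memory, as theorem \ref{thm:gauss} shows.

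We have not classified exponents $\alpha\geq1$, which the growth of $F$ does not distinguish. For the Metropolis and Gaussian models we have determined the exponent of the summed autocorrelation function, and we do not claim pointwise asymptotics.

\appendix
\setcounter{section}{1}
\section*{Appendix}

\subsection{Fluctuations of the sums of interevent times}\label{app:sums}
We prove the bound on $\EE\min\{M^2,tM\}$ used after \eref{eq:varM}. The truncation and telescoping follow Rio's method for sums of strongly mixing variables \cite{Rio}. The balance between $x$ and $L$ chosen in the main text also appears in his deviation inequalities.

Let $H(z)=z^2$ for $|z|\leq t$, and $H(z)=2t|z|-t^2$ otherwise. Then $H(z)\geq\min\{z^2,t|z|\}$ and $|H'|\leq2t$, and $H'$ has Lipschitz constant $2$. The function $\sqrt H$ is subadditive, since it increases with $|z|$ while $\sqrt{H(z)}/|z|$ does not.

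Put $\xi_i=\min(\tau_i,x)-\EE\min(\tau,x)$ and $Z_n=\xi_1+\dots+\xi_n$, with $Z_n=0$ for $n\leq0$. The bound on $H'$ gives
\begin{equation*}
\EE H(S_n-n\mu)\leq\EE H(Z_n)+4tn\,\EE(\tau-x)_+ \,.
\end{equation*}
The Lipschitz property gives
\begin{equation*}
\EE H(Z_n)-\EE H(Z_{n-1})\leq\Cov\big(H'(Z_{n-1}),\min(\tau_n,x)\big)+\EE\xi_n^2 \,.
\end{equation*}
The last term is at most twice the $k=0$ integral in \eref{eq:B}. To bound the covariance, write
\begin{equation*}
H'(Z_{n-1})=H'(Z_{n-L})+\sum_{k=1}^{L-1}\Delta_{n-k},\qquad\Delta_j=H'(Z_j)-H'(Z_{j-1}) \,.
\end{equation*}
By \eref{eq:cov}, the first term contributes at most $4tx\,a(L)$. The variable $\Delta_j$ depends only on $(\tau_i)_{i\leq j}$, and $|\Delta_j|\leq2|\xi_j|\leq2\mu\min(\tau_j,x)$. Apply \eref{eq:cov} to the positive and negative parts of $\Delta_{n-k}/(2\mu)$. The contribution of $\Delta_{n-k}$ is then at most
\begin{equation*}
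8\mu\int_0^xy\min\{a(k),\PP(\tau>y)\}\,dy \,.
\end{equation*}
Adding these estimates, we obtain $\EE H(S_n-n\mu)\leq CnB$ for all $n$.

Every interval $\{1,\dots,n\}$ with $n\leq2t$ is a disjoint union of at most $d=1+\log_2(2t)$ dyadic blocks contained in $\{1,\dots,2t\}$. Subadditivity of $\sqrt H$ and the Cauchy--Schwarz inequality give
\begin{equation*}
H(M)\leq d\sum_{I}H\Big(\sum_{i\in I}(\tau_i-\mu)\Big) \,,
\end{equation*}
where $I$ runs over all such blocks. Their total length is at most $2td$. By stationarity, $\EE H(M)\leq CBtd^2$, as required.

\subsection{Mixing rate of a sequence of independent cycles}\label{app:mix}
We prove \eref{eq:mix} by the classical coupling of renewal processes \cite{Lindvall}. Call an index $i$ a \emph{start} if $\tau_{i+1}$ is the first gap of a cycle. The starts form a stationary renewal process with steps distributed as $K$. Since $\PP(K=1)>0$ and $\ell<\infty$, the renewal theorem gives a constant $p>0$ such that, given a start at $i$, each later index is a start with probability at least $p$.

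Take an independent copy of the sequence, and let $I$ be the first nonnegative index that is a start for both. Replacing the gaps after $I$ by those of the copy does not change the law of the sequence. Hence $a(n)\leq\PP(I\geq n)$.

Reveal the first nonnegative start of each copy. If they differ, run the copy that is behind until it reaches or passes the other. It lands exactly on the other with conditional probability at least $p$. If it does not, exchange the roles and repeat. The probability that $k$ rounds fail is at most $(1-p)^k$.

Each round advances the leading start by less than the number of gaps in one cycle. So $k$ rounds are completed before index $n$, unless some cycle meeting $[0,n]$ has more than $n/(k+1)$ gaps. Bounding the probability of this by the expected number of such cycles gives
\begin{equation*}
a(n)\leq(1-p)^k+\frac2\ell\,\EE\Big[n+1+K;\ K>\frac{n}{k+1}\Big] \,.
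\end{equation*}
With $k=\lceil\log^2n\rceil$ and $\PP(K>n)=O(n^{-1-r})$, the right side is at most $n^{-r+o(1)}$.

\section*{References}
\begin{thebibliography}{99}
\bibitem{Barabasi} Barab\'asi A-L 2005 The origin of bursts and heavy tails in human dynamics \emph{Nature} \textbf{435} 207
\bibitem{Karsai} Karsai M, Kaski K, Barab\'asi A-L and Kert\'esz J 2012 Universal features of correlated bursty behaviour \emph{Sci. Rep.} \textbf{2} 397
\bibitem{Lowen} Lowen S B and Teich M C 1993 Fractal renewal processes generate $1/f$ noise \emph{Phys. Rev. E} \textbf{47} 992
\bibitem{Rybski} Rybski D, Buldyrev S V, Havlin S, Liljeros F and Makse H A 2012 Communication activity in a social network: relation between long-term correlations and inter-event clustering \emph{Sci. Rep.} \textbf{2} 560
\bibitem{VTK} Vajna S, T\'oth B and Kert\'esz J 2013 Modelling bursty time series \emph{New J. Phys.} \textbf{15} 103023 (arXiv:1211.1175)
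\bibitem{Jo17} Jo H-H 2017 Modeling correlated bursts by the bursty-get-burstier mechanism, arXiv:1709.05150
\bibitem{JoHiraoka} Jo H-H and Hiraoka T 2019 Bursty time series analysis for temporal networks, arXiv:1907.12558
\bibitem{Jo19} Jo H-H 2019 Analytically solvable autocorrelation function for weakly correlated interevent times, arXiv:1901.00982
\bibitem{JBM} Jo H-H, Birhanu T and Masuda N 2024 Temporal scaling theory for bursty time series with clusters of arbitrarily many events, arXiv:2404.17093
\bibitem{DRV} Daley D J, Rolski T and Vesilo R 2000 Long-range dependent point processes and their Palm--Khinchin distributions \emph{Adv. Appl. Probab.} \textbf{32} 1051
\bibitem{Rosenblatt} Rosenblatt M 1956 A central limit theorem and a strong mixing condition \emph{Proc. Natl Acad. Sci. USA} \textbf{42} 43
\bibitem{Erickson} Erickson K B 1973 The strong law of large numbers when the mean is undefined \emph{Trans. Am. Math. Soc.} \textbf{185} 371
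\bibitem{Kac} Kac M 1947 On the notion of recurrence in discrete stochastic processes \emph{Bull. Am. Math. Soc.} \textbf{53} 1002
\bibitem{Davydov} Davydov Yu A 1973 Mixing conditions for Markov chains \emph{Theory Probab. Appl.} \textbf{18} 312
\bibitem{DMR} Doukhan P, Massart P and Rio E 1994 The functional central limit theorem for strongly mixing processes \emph{Ann. Inst. H. Poincar\'e Probab. Stat.} \textbf{30} 63
\bibitem{Doney} Doney R A 1997 One-sided local large deviation and renewal theorems in the case of infinite mean \emph{Probab. Theory Relat. Fields} \textbf{107} 451
\bibitem{Rogozin} Rogozin B A 1973 An estimate of the remainder term in limit theorems of renewal theory \emph{Theory Probab. Appl.} \textbf{18} 662
\bibitem{Gouezel} Gou\"ezel S 2004 Sharp polynomial estimates for the decay of correlations \emph{Israel J. Math.} \textbf{139} 29
\bibitem{AIM} Aspandiiarov S, Iasnogorodski R and Menshikov M 1996 Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant \emph{Ann. Probab.} \textbf{24} 932
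\bibitem{Slepian} Slepian D 1962 The one-sided barrier problem for Gaussian noise \emph{Bell Syst. Tech. J.} \textbf{41} 463
\bibitem{SlyHeyde} Sly A and Heyde C 2008 Nonstandard limit theorem for infinite variance functionals \emph{Ann. Probab.} \textbf{36} 796
\bibitem{Rio} Rio E 2017 \emph{Asymptotic Theory of Weakly Dependent Random Processes} (Berlin: Springer)
\bibitem{Lindvall} Lindvall T 1992 \emph{Lectures on the Coupling Method} (New York: Wiley)
\end{thebibliography}

\end{document}
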